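# A Least-Squares Proof of the Error Bound for Nondegenerate Monotone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of Mangasarian's global error bound for a linear complementarity problem that has a positive semidefinite matrix and at least one nondegenerate solution. The bound is obtained with its original constant, at every point of the space and for every norm on the residual. Around the given point we place the cube whose radius is the asserted bound, and on this cube we minimize the sum of squared violations of the linearized problem. Every minimizer turns out to solve the complementarity problem. The proof does not invoke Hoffman's bound, linear programming duality, a theorem of the alternative or a separation theorem.

**Key Words:** Linear complementarity, error bounds, least squares

## 1. Introduction

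Let $M$ be a real $n\times n$ positive semidefinite matrix, not necessarily symmetric, and let $q\in R^n$. Our subject is the distance from an arbitrary point to the solution set $\bar X$ of the monotone linear complementarity problem

$$Mx+q\ge 0,\quad x\ge 0,\quad x(Mx+q)=0. \tag{1.1}$$

We assume that the problem is **nondegenerate**, meaning that at least one $\hat x\in\bar X$ satisfies

$$\hat x+M\hat x+q>0. \tag{1.2}$$

Mangasarian [11, Theorem 2.6] showed that the $\infty$-norm distance from any $x\in R^n$ to $\bar X$ is then at most an explicit constant times the norm of the residual

$$\rho(x):=\big(-Mx-q,\ -x,\ x(Mx+q)\big)_+ . \tag{1.3}$$

His proof first identifies $\bar X$ with the solution set of a linearized system, drawing on the description of $\bar X$ in [1, 10]. It then applies the Mangasarian–Shiau form [12] of Hoffman's bound for linear inequalities [8]. The substance lies in this second step, which rests on linear programming duality. Other approaches to Hoffman's bound with an explicit constant use Fenchel duality [3], polyhedral set-valued mappings [13], or Ekeland's principle and subdifferential calculus [2, 9].

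We prove the same theorem (Theorem 2.4) without these tools. The usual argument minimizes distance subject to feasibility, and needs a theorem to supply multipliers. We fix the distance at the asserted value and minimize the squared infeasibility. The constraint set is then a cube, so optimality can be read off one coordinate at a time, and the violations themselves serve as multipliers.

Several ingredients are borrowed. The linearization in Lemma 2.1 is that of [11], although we need it only at $\hat x$. Lemma 2.3 is Carathéodory's classical reduction, which serves the same purpose in [12]. Both are proved below. Least-squares solutions of linear inequalities were studied by Han [7], and least-squares residuals are used to prove theorems of the alternative in [4, 5]. Closest in spirit are the variational arguments of [2, 9], which also examine the slope of a violation measure at infeasible points. Our contribution is the observation that one smooth minimization over the right cube yields the full bound. We do not know of an earlier proof along these lines.

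As for notation, $xy$ is the scalar product of $x$ and $y$, and $x_+$ has components $\max\{x_i,0\}$. Inequalities between vectors hold componentwise. The support of a vector is the set of indices of its nonzero components. The dual of a norm $\|\cdot\|_\beta$ is $\|x\|_{\beta^*}:=\max\{xy \mid \|y\|_\beta=1\}$, so that $xy\le\|x\|_{\beta^*}\|y\|_\beta$.

## 2. Results

Throughout, $M$ is positive semidefinite and $\hat x$ is a fixed solution of (1.1) satisfying (1.2). Write $w(z):=Mz+q$ and $\hat w:=w(\hat x)$. The linearization of $zw(z)$ at $\hat x$ is

$$\ell(z):=\hat xw(z)+z\hat w=dz+q\hat x,\qquad d:=(M+M^T)\hat x+q. \tag{2.1}$$

Define the affine map $g:R^n\to R^{2n+1}$, with linear part $A$, by

$$g(z):=\big(-w(z),\,-z,\ \ell(z)\big),\qquad A^T=[\,-M^T\ \ {-I}\ \ \ d\,]. \tag{2.2}$$

Monotonicity gives the first part of the following lemma, and nondegeneracy gives the second.

**2.1 Lemma** (Linearization at a nondegenerate solution)

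(i) $g(x)\le\rho(x)$ for all $x\in R^n$. In particular $g(\hat x)\le0$.

(ii) If $g(z)\le 0$, then $z\in\bar X$.

**Proof** (i) Only the last component needs checking. Since $\hat x\hat w=0$,

$$xw(x)-\ell(x)=(x-\hat x)\big(w(x)-\hat w\big)=(x-\hat x)M(x-\hat x)\ge0. \tag{2.3}$$

(ii) We have $z\ge0$ and $w(z)\ge0$. The terms $\hat x_iw_i(z)$ and $z_i\hat w_i$ are nonnegative and sum to $\ell(z)\le0$, so all of them vanish. For each $i$, (1.2) gives $\hat x_i>0$ or $\hat w_i>0$. Hence $w_i(z)=0$ or $z_i=0$. ∎

**2.2 Definition** A vector $\lambda\in R^{2n+1}$ is **basic** if $\lambda\ge0$ and the columns of $A^T$ indexed by its support are linearly independent. The zero vector is basic. For a norm $\|\cdot\|_\beta$ on $R^{2n+1}$, let

$$\mu_\beta(M,q):=\max\big\{\|\lambda\|_{\beta^*}\ \big|\ \lambda \text{ basic},\ \|A^T\lambda\|_1=1\big\}. \tag{2.4}$$

The maximum exists because it is taken over a nonempty finite union of compact sets. For $\lambda=(u,v,\xi)$ we have $\|A^T\lambda\|_1=\|M^Tu+v-d\xi\|_1$, so this is the constant of [11, Equation (2.17)] (see also Remark 2.5). By scaling,

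$$\|\lambda\|_{\beta^*}\le\mu_\beta(M,q)\,\|A^T\lambda\|_1\quad\text{for every basic }\lambda. \tag{2.5}$$

**2.3 Lemma** (Carathéodory) For each $y\ge0$ in $R^{2n+1}$ there is a basic $\lambda$ with $A^T\lambda=A^Ty$ whose support lies in that of $y$.

**Proof** Among the vectors $\lambda\ge0$ with $A^T\lambda=A^Ty$ and support in that of $y$, take one with smallest support. If it is not basic, then $A^Th=0$ for some $h\neq0$ with support in that of $\lambda$. Changing the sign of $h$ if necessary, we may assume that some $h_i>0$. For $t:=\min\{\lambda_i/h_i\mid h_i>0\}$, the vector $\lambda-th$ is another candidate and has smaller support, a contradiction. ∎

We come to the error bound.

**2.4 Theorem** (Mangasarian's error bound) Let $M$ be positive semidefinite, let (1.1) be nondegenerate, and let $\|\cdot\|_\beta$ be any norm on $R^{2n+1}$. Then every $x\in R^n$ has a point $z\in\bar X$ with

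$$\|x-z\|_\infty\le\mu_\beta(M,q)\,\big\|\big(-Mx-q,\ -x,\ x(Mx+q)\big)_+\big\|_\beta . \tag{2.6}$$

**Proof** Let $r:=\mu_\beta(M,q)\|\rho(x)\|_\beta$. Let $z$ minimize the continuously differentiable function $\frac12\|g(\cdot)_+\|_2^2$ over the compact cube $\{z\mid\|z-x\|_\infty\le r\}$, and put $y:=g(z)_+$. By Lemma 2.1(ii), it suffices to show that $y=0$.

The gradient of the function at $z$ is $c:=A^Ty$. Minimality in the $j$th coordinate forces $z_j=x_j-r$ if $c_j>0$, and $z_j=x_j+r$ if $c_j<0$. Therefore

$$c(x-z)=r\|c\|_1. \tag{2.7}$$

By Lemma 2.3, $c=A^T\lambda$ for a basic $\lambda$ with support in that of $y$. Lemma 2.1(i), (2.7) and (2.5) give

$$\lambda g(z)=\lambda g(x)-c(x-z)\le\lambda\rho(x)-r\|c\|_1\le\|\lambda\|_{\beta^*}\|\rho(x)\|_\beta-r\|c\|_1\le0. \tag{2.8}$$

But $g_i(z)>0$ wherever $\lambda_i>0$. Hence $\lambda=0$, and so $A^Ty=0$. The function $yg(\cdot)$ is therefore constant, and

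$$\|y\|_2^2=yg(z)=yg(\hat x)\le0. \qquad ∎$$

**2.5 Remark** In [11] the vector $d$ may be formed from any $\bar x\in\bar X$. This gives the same vector, and hence the same constant. Indeed, with $h:=\bar x-\hat x$, (2.3) yields $hMh=-\ell(\bar x)\le0$. Thus $h$ minimizes the nonnegative quadratic form of $M$, so the gradient $(M+M^T)h$ vanishes.

Taking the $\infty$-norm on the residual gives the inequality from which [11] derives its results on weak sharp minima and finite termination.

**2.6 Corollary** (Feasible points) Let $M$ be positive semidefinite and let (1.1) be nondegenerate. If $x\ge0$ and $Mx+q\ge0$, then some $z\in\bar X$ satisfies

$$\|x-z\|_\infty\le\mu_\infty(M,q)\cdot x(Mx+q).$$

**Proof** Here $\rho(x)=\big(0,0,x(Mx+q)\big)$. ∎

**2.7 Remark** The intermediate results of [11] also follow. Since $\rho$ vanishes on $\bar X$, Lemma 2.1 gives the polyhedral description $\bar X=\{z\mid g(z)\le0\}$. The proof of Theorem 2.4 remains valid when $\rho(x)$ is replaced by any vector $p\ge g(x)$, and $p=g(x)_+$ gives the bound with linearized residual in [11, Proposition 2.5].

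In [11], (2.6) is deduced from that proposition by enlarging a component inside the norm, a step that tacitly treats the norm as monotonic. In (2.8) the enlargement comes before norms are taken, so every norm is covered.

**2.8 Remark** The cube is what produces the stated constant. One could instead project $x$ onto $\bar X$ in the Euclidean norm, in the manner of [8], and use Farkas' lemma to write the displacement $h$ as a nonnegative combination of active rows of $A$. For $h\neq0$ this bounds $\|h\|_2^2/\|h\|_1$ by the right side of (2.6). That quotient can be smaller than $\|h\|_\infty$, so the estimate does not give (2.6).

**2.9 Remark** The theorem contains Hoffman's bound, which is why we have not taken that bound as given. Suppose $P:=\{s\ge0\mid Bs\ge a\}$ is nonempty, and set

$$M=\begin{bmatrix}0&-B^T\\ B&0\end{bmatrix},\qquad q=\begin{bmatrix}0\\-a\end{bmatrix}.$$

Then (1.1) is the optimality system of a pair of feasible dual linear programs, and such a system has a nondegenerate solution [6]. The first block of every solution lies in $P$. At $x=(s,0)$, the residual (1.3) consists of $(a-Bs)_+$, $(-s)_+$ and zeros. Thus (2.6) bounds the distance from $s$ to $P$ by a constant times the violation of the inequalities defining $P$.
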